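# DP-FedAdamW-CV: Gaussian Width Replaces Dimension in Differentially Private Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy noise enters every coordinate of a model, so guarantees for Differentially Private Federated Learning (DPFL) usually deteriorate with the dimension $d$. The convergence theorem stated for DP-FedAdamW shows no $d$, but it has a privacy term that never vanishes. We remove this floor and determine what must take its place. For a control-variate variant, DP-FedAdamW-CV, we prove that the cost of privacy is governed by a localized Gaussian width of the set of gradients. This set is arbitrary, and the optimizer does not project, sparsify or denoise. If the set has width $W$, the leading privacy term after $M$ gradient releases with noise level $\nu$ is $(L\Delta W^2\nu^2/M)^{1/3}$. The guarantee allows local steps, partial participation and unbounded heterogeneity. We prove a lower bound for first-order protocols that matches the privacy term up to a subpolynomial factor. It also shows that the original bound cannot hold with dimension-independent constants under its assumptions alone.

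## 1. Introduction

Federated Learning trains a model on data that stay with their owners. Differential Privacy (DP) protects individual records by clipping gradients and adding Gaussian noise [2]. In a large model, this noise is far longer than the gradient it hides.

Liu, Miao, Xi and Liu [1] introduced DP-FedAdamW for this setting. For smooth client objectives and stochastic gradients with variance $\sigma_l^2$ and entries at most $G_g$, their Theorem 1 states

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\lesssim \sqrt{\frac{L\Delta\sigma_l^2}{SKT\epsilon^2}}+\frac{L\Delta}{T}+\frac{\sigma^2G_g^2}{s^2R^2}. \tag{1}
$$

**Challenges.** Three obstacles stand in the way of a better guarantee. **(i) The privacy term.** It does not decrease with $T$, and it contains no measure of the size of the problem. **(ii) The descent lemma.** The standard inequality charges for the full length of the noise. **(iii) Adaptivity and drift.** Preconditioners, momentum and local models are all correlated with the noise. We therefore ask: **how much of the privacy noise does a federated optimizer have to pay for?**

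**Our contributions** are the following.

- **A descent lemma restricted to the gradient set.** For every smooth function, convex or not, the squared length of a step can be replaced by a quantity that measures only its correlation with gradient differences (Lemma 2).
- **A floor-free guarantee for every geometry.** Theorem 1 replaces $d$ by an effective dimension that never exceeds $d$. One algorithm covers sparse gradients, low-rank gradients, unknown subspaces and all sets of small Gaussian width.
- **A nearly matching lower bound.** Theorem 3 shows that this dependence cannot be improved by more than a subpolynomial factor. It rests on a new chain function with very few active links at every point.

## 2. Related work

| Work | Gradient structure | Extra mechanism | Dependence on $d$ |
|---|---|---|---|
| DP-SCAFFOLD [3] | none | none | polynomial |
| Private SPIDER [4, 5] | per-sample smoothness | private differences | polynomial |
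| Song et al. [7] | linear models | none | feature rank |
| Zhou et al. [10] | near a subspace | public-data projection | logarithmic |
| Ghazi et al. [11] | sparse | denoising, debiasing | logarithmic |
| **This paper** | **any set** | **none** | **localized width** |

**Differentially private federated learning.** Noble et al. [3] combine record-level privacy with control variates. When every per-sample loss is smooth, variance reduction gives faster rates that remain polynomial in $d$ [4, 5]. Like [1], we assume smoothness only of the client averages. Shulgin et al. [6] treat client-level privacy without bounded gradients.

**Dimension-independent private optimization.** Noisy gradient descent is known to adapt to the feature rank of linear models [7], to decay along fixed subspaces for convex losses [8], and to the Hessian trace [9]. The closest result to ours is [11], which obtains gradient norm $\tilde O((\sqrt m/\varepsilon R)^{1/4})$ from $R$ records with $m$-sparse gradients. Gaussian width controls the projection mechanism for a known set [12], and the width of a gradient set appears in non-private bounds [13]. Our localized width is a Gaussian form of the offset complexity of [14].

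**Adaptive optimization in federated learning.** Client-specific preconditioners can move the limit point [17]. We share the preconditioner, as in Mime [15], and use the control variates and momentum of SCAFFOLD-M [16]. Our participation factor $1+N^{2/3}/S$ is the one obtained there. Block-wise second moments come from [1], their noise correction from [18, 1], and clamping from AdaBound [19].

**Lower bounds.** We build on the zero-chain method [20, 21]. The gradients of the usual chain can be large on all links at once, so it does not give the width we need. Menart and Nikolov [22] combine hidden directions with mutual information to bound private oracles for convex losses.

## 3. DPFL framework

There are $N$ clients with $R$ records each, and the goal is to minimize

$$f(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi\sim\mathcal P_i}F_i(\theta;\xi),\qquad\theta\in\mathbb R^d.$$

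In each of $T$ rounds, a fresh uniformly random set $\mathcal S_t$ of $S$ clients takes $K$ local steps. Put $M=SKT$. Each step draws a mini-batch of $sR$ records with gradients $g_j$ and forms the privatized gradient

$$\tilde g=\frac1{sR}\sum_j\frac{g_j}{\max(1,\|g_j\|/C)}+\nu Z,\qquad \nu=\frac{\sigma C}{sR},\quad Z\sim\mathcal N(0,I_d). \tag{2}$$

The coordinates are partitioned into $B$ blocks, and $B=d$ is allowed. Let $\mathcal B$ be the set of diagonal matrices with entries in $[0,1]$ that are constant on each block. Norms are Euclidean unless marked, and $\lesssim$ hides absolute constants.

## 4. Motivation and challenges

**Challenge 1: The privacy term has the wrong form.** Independent noise averages out, so no floor should remain as $T\to\infty$. For fixed $T$, however, noisy releases carry a bounded amount of information, and a large enough problem requires more. Section 6.3 makes this precise.

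**Challenge 2: Smoothness overcharges for noise.** The usual descent lemma charges $L\|z\|^2/2$ for a step $z$, which is proportional to $d$ for isotropic noise. Yet a displacement changes $f$ only through its inner products with gradients. The difficulty is that the noise is long, so the gradients along the step depend on the noise itself.

**Challenge 3: Adaptivity and drift reuse the noise.** A coordinate-wise preconditioner that depends on the noise can turn it towards the gradients. Momentum and control variates also carry old noise into later rounds. We therefore need bounds on gradient changes that hold for every realization of the noise.

## 5. Methodology

**Algorithm 1: DP-FedAdamW-CV.** The parameters are $\gamma,\eta,\eta_l,\epsilon>0$, $\lambda\ge0$, $\beta_1,\beta_2\in[0,1)$ and $\kappa\ge1$.

1. Set $m^0=0$ and $\bar v^0=0$. In a warm-up round $t=-1$, every client computes $y_i^{-1}$ as below with its model frozen at $\theta^0$, and sends $c_i^0=y_i^{-1}$. Write $c^t=\frac1N\sum_ic_i^t$.
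2. For $t=0,\dots,T-1$, repeat steps 3–6.
3. The server forms $P_t\in\mathcal B$ with block entries
$$\max\Big\{\frac1\kappa,\ \frac{\epsilon}{\epsilon+\sqrt{(\bar v^t-\nu^2)_+}}\Big\}.$$
4. Each $i\in\mathcal S_t$ sets $\theta_i^{t,0}=\theta^t$ and $v_i=\bar v^t$. For $k=1,\dots,K$, it computes $\tilde g_i^{t,k}$ at $\theta_i^{t,k-1}$ and updates
$$\hat m_i^{t,k}=\frac{1-\beta_1}{1-\beta_1^k}\sum_{j\le k}\beta_1^{k-j}\tilde g_i^{t,j},\qquad v_i\leftarrow\beta_2v_i+(1-\beta_2)\,\mathrm{BlockMean}(\tilde g_i^{t,k}\odot\tilde g_i^{t,k}),$$
$$\theta_i^{t,k}=\theta_i^{t,k-1}-\frac{\eta_l}K\Big(P_t\big[\gamma(\hat m_i^{t,k}-c_i^t+c^t)+(1-\gamma)m^t\big]+\lambda\theta^t\Big).$$
5. It sets $c_i^{t+1}=y_i^t:=\frac1K\sum_k\hat m_i^{t,k}$ and sends $(y_i^t-c_i^t,v_i)$. The other clients keep their $c_i$.
6. The server sets $\bar v^{t+1}=\frac1S\sum_{i\in\mathcal S_t}v_i$ and
$$m^{t+1}=(1-\gamma)m^t+\gamma\Big(c^t+\frac1S\sum_{i\in\mathcal S_t}(y_i^t-c_i^t)\Big),\qquad\theta^{t+1}=\theta^t-\eta(P_tm^{t+1}+\lambda\theta^t).$$

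### 5.1 Shared block-wise preconditioner

In contrast to [1], all clients use the same preconditioner within a round, and its condition number is capped at a chosen constant $\kappa$. Our bounds then do not depend on $\epsilon$. With $B$ blocks, correlation between $P_t$ and the noise costs at most $O(B)$ effective dimensions (Lemma 3).

### 5.2 Control variates and alignment

The global momentum $m^t$ plays the role of the alignment term of [1]. The correction $c^t-c_i^t$ handles heterogeneity under client sampling. When $\eta_l=\eta$, the server step is exactly the average of the local models. Each upload has $d+B$ numbers.

### 5.3 Measuring noise on the gradient set

The following objects appear only in the analysis. Let $\mathcal D$ be the closure of

$$\{t(\nabla F(x)-\nabla F(y)):\ F\in\{f,f_1,\dots,f_N\},\ x,y\in\mathbb R^d,\ t\in[0,1]\}.$$

Define

$$\psi(z)=\sup_{h\in\mathcal D}\big(2\langle h,z\rangle-\|h\|^2\big),\qquad\varphi(z)=\max_{P\in\mathcal B}\psi(Pz),\qquad\Phi(\tau)=\mathbb E\varphi(\tau Z).$$

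We call $\Phi$ the *noise profile*. Adding linear functions to the $f_i$ leaves it unchanged, so it places no bound on $\|\nabla f_i-\nabla f\|$.

## 6. Theoretical analysis

### 6.1 Convergence analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

**Assumption 2 (Stochastic gradients).** Given the past, the clipped mini-batch average in (2) has variance at most $\sigma_l^2$. Its mean is within $b_C$ of $\nabla f_i$ at the query point.

For unbiased mini-batches, $b_C=0$ whenever $C$ bounds the per-sample gradient norms. The analysis in [1] has no clipping-bias term.

**Theorem 1 (Convergence for non-convex functions).** There is an absolute constant $a\in(0,1/4]$ with the following property. Let Assumptions 1 and 2 hold, let $T\ge N/S$ and $\gamma\le\min\{1,S/N^{2/3}\}$, and choose

$$\eta=\frac{a\gamma}{\kappa L},\qquad\eta_l\le\eta\min\{1,(\gamma^3S)^{-1/2}\},\qquad\lambda\le\frac L{\gamma T},\qquad\lambda^2\|\theta^0\|^2\le\frac{L\Delta}{\gamma T}.$$

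Then Algorithm 1 satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\lesssim\kappa^2\left[\frac{L\Delta}{\gamma T}+\frac{\gamma\sigma_l^2}{SK}+\Phi\Big(\nu\sqrt{\frac\gamma{SK}}\Big)+b_C^2\right].$$

**Corollary 1.** Suppose also that $b_C=0$, $\kappa=O(1)$ and $\Phi(\tau)\le D\tau^2+W\tau$ for all $\tau$. For a suitable $\gamma$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\lesssim\sqrt{\frac{L\Delta(\sigma_l^2+D\nu^2)}{M}}+\frac{L\Delta}T\Big(1+\frac{N^{2/3}}S\Big)+\Big(\frac{L\Delta W^2\nu^2}{M}\Big)^{1/3}. \tag{3}$$

The following values are valid up to absolute constants.

| All gradients of $f,f_1,\dots,f_N$ | $D$ | $W$ |
|---|---|---|
| are unrestricted | $d$ | $0$ |
| lie in any set $\mathcal G$ | $B$ | $\mathbb E\sup_{g\in\mathcal G}\langle g,Z\rangle$ |
| lie in an $m$-dimensional subspace | $m+B$ | $0$ |
| are $n\times n$ matrices of rank at most $m$ | $mn+B$ | $0$ |
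| are $m$-sparse | $m\log 2d$ | $0$ |
| have $\ell_1$ norm at most $G_1$ | $0$ | $G_1\sqrt{\log 2d}$ |

The proofs are in Appendix A. Only the scalar tuning depends on $D$ and $W$, and the algorithm never learns the set.

Every term of (3) vanishes as $T\to\infty$ at a fixed noise multiplier, even with no structural assumption. The shape of (1) follows by weakening (3). If $D=0$ and $S\ge N^{2/3}$, the AM–GM inequality bounds the right side of (3) by a constant times

$$\sqrt{L\Delta(\sigma_l^2+W^2)/M}+L\Delta/T+\sigma^2C^2/(sR)^2 .$$

### 6.2 Privacy analysis

Two datasets are neighbors if one record of one client is replaced.

**Definition 1.** A mechanism is $(\varepsilon,\delta)$-DP if its output laws on neighbors satisfy $P(O)\le e^\varepsilon P'(O)+\delta$ for all events $O$. It is $\rho$-zCDP [23] if their Rényi divergence of each order $\zeta>1$ is at most $\zeta\rho$.

**Theorem 2 (Privacy guarantee).** Let the $f_i$ be empirical risks and let $s=1$. Let $\delta\in(0,1)$, $TS/N\ge3\log(2/\delta)$ and $\sigma^2=6M/(N\rho)$. Then the schedule together with all privatized gradients is $(\rho+2\sqrt{\rho\log(2/\delta)},\delta)$-DP, and it is $\rho$-zCDP if $S=N$. If per-sample gradients have norm at most $C$, then (3) becomes

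$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|^2\lesssim\sqrt{\frac{L\Delta DC^2}{NR^2\rho}}+\Big(\frac{L\Delta W^2C^2}{NR^2\rho}\Big)^{1/3}+\frac{L\Delta}T\Big(1+\frac{N^{2/3}}S\Big).$$

Privacy thus holds against the server, and the last term can be made negligible at no privacy cost. For $\varepsilon\le\log(2/\delta)$, the choice $\rho=\varepsilon^2/(9\log(2/\delta))$ gives $(\varepsilon,\delta)$-DP.

As one special case, take $N=1$ and $m$-sparse per-sample gradients, so that $G_1=C\sqrt m$. For constant $L,\Delta,C$, the gradient norm is $\tilde O((\sqrt m/\varepsilon R)^{1/3})$. This improves the exponent $1/4$ of [11].

### 6.3 Optimality analysis

A *first-order protocol with $Q$ queries* repeats the following step $Q$ times. A point and a client are chosen from the public transcript, which includes public randomness. The client evaluates its per-record gradients at that point. It then publishes any randomized function of the transcript and of the gradients it has evaluated so far. Clients have independent private randomness, and the output $\hat\theta$ is a function of the transcript.

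Algorithm 1 and DP-FedAdamW are both of this form once their privatized gradients are counted as public.

**Theorem 3 (Lower bound).** There are absolute constants $J_0,C_0$ with the following property. Let $J=L\Delta/\alpha^2\ge J_0$, $\Lambda=\exp(C_0\sqrt{\log J})$, $D\ge\Lambda\log 2Q$, $d\ge JD$ and $C\ge\Lambda\alpha$. Consider a first-order protocol with $Q$ queries such that either

- **(a)** its messages are privatized gradients (2), and $Q\le\dfrac{L\Delta D\nu^2}{\Lambda\alpha^4}$; or
- **(b)** its transcript is $\rho$-zCDP over all losses with gradient norm at most $C$, where $C\le\alpha R$ and $NR^2\rho\le\dfrac{L\Delta DC^2}{\Lambda\alpha^4}$.

Then there is an instance on which $\Pr(\|\nabla f(\hat\theta)\|\ge\alpha)\ge1/2$. It satisfies Assumption 1, its clients are identical, and its per-sample gradients have norm at most $C$. For every block partition,

$$\Phi(\tau)\le\min\{D\tau^2,\ \alpha\sqrt D\,\tau\}. \tag{4}$$

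In case (a), it also has $\sigma_l=b_C=0$.

**Tightness.** The first bound in (4) matches the $D$ terms of Corollary 1 and Theorem 2. The second, with $D=W^2/\alpha^2$, matches the $W$ terms. The loss is a power of $\Lambda=J^{o(1)}$.

The same holds for a general profile. Define its effective dimension $D$ by $\Phi(\alpha/\sqrt D)=\alpha^2$. In Theorem 1, the privacy noise then costs $M\asymp L\Delta D\nu^2/\alpha^4$ releases for error $O(\alpha^2)$. By Lemma 1, the profile is pointwise at least the right side of (4). So, for $D$ and $d$ as in Theorem 3, this cost is necessary up to $\Lambda$ over the problems whose profile is no larger.

**Consequence for (1).** Fix $L,\Delta,\alpha,\epsilon$ and $G_g=C=\Lambda\alpha$. With $\sigma_l=0$, a large $T$ and a small $\sigma>0$ make the right side of (1) arbitrarily small. Now take $D$ large enough for case (a), and let $\hat\theta$ be a random iterate. The instance meets all assumptions of [1], but the left side of (1) is at least $\alpha^2/2$. Hence (1) cannot hold with dimension-independent constants.

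## 7. Conclusion

The cost of Gaussian privacy noise in non-convex federated optimization is set by the localized width of the gradient set. An AdamW-type method attains this cost without knowing the set and without a noise floor.

The results have limits. They concern a variant of DP-FedAdamW that stores one vector per client, and we report no experiments. The bounds show that clamped preconditioning is safe, but not that it helps. The lower bound has a subpolynomial gap, and it does not cover private query points or methods that exploit per-sample smoothness.

# Supplementary Material

## A. Theoretical analysis details

### A.1 Main lemmas

**Lemma 1.** Each $\phi\in\{\psi,\varphi\}$ is convex and even, and for $t\ge0$,

$$0\le\phi(z)\le\|z\|^2,\qquad\phi(tz)\le\max(t,t^2)\phi(z),\qquad\sqrt{\phi(y+z)}\le\sqrt{\phi(y)}+\sqrt{\phi(z)}.$$

Moreover, $\psi\le\varphi$, and $\varphi(Pz)\le\varphi(z)$ for $P\in\mathcal B$.

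*Proof.* The function $\psi$ is a supremum of affine functions, $\mathcal D=-\mathcal D$ contains $0$, and $2\langle h,z\rangle-\|h\|^2\le\|z\|^2$. Scaling for $t\le1$ follows from convexity. For $t\ge1$, use $h/t\in\mathcal D$ and
$$2\langle h,tz\rangle-\|h\|^2=t^2\big(2\langle h/t,z\rangle-\|h/t\|^2\big).$$
Convexity and scaling give $\psi(y+z)\le\psi(y)/t+\psi(z)/(1-t)$ for $t\in(0,1)$. Optimizing over $t$ gives subadditivity of $\sqrt\psi$. These properties pass to $\varphi$. The last two claims hold because $\mathcal B$ contains $I$ and is closed under products. ∎

**Lemma 2 (Restricted descent lemma).** For $F\in\{f,f_1,\dots,f_N\}$ and all $\theta,z$,

$$|F(\theta+z)-F(\theta)-\langle\nabla F(\theta),z\rangle|\le\frac{\psi(Lz)}{2L},\qquad\|\nabla F(\theta+z)-\nabla F(\theta)\|^2\le9\psi(Lz).$$

*Proof.* Put $G(x)=F(\theta+x)-F(\theta)-\langle\nabla F(\theta),x\rangle$. Then $\nabla G(x)\in\mathcal D$ and $|G(x)|\le L\|x\|^2/2$. We follow a characteristic curve, as in the Hopf–Lax formula. Solve the Lipschitz differential equation

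$$x'(t)=-z+h(t)/L,\qquad h(t)=\nabla G(x(t)),\qquad x(0)=z.$$

Then $x(1)=\frac1L\int_0^1h$, so $G(x(1))\le\frac1{2L}\int_0^1\|h\|^2$. Therefore

$$G(z)=G(x(1))+\int_0^1\Big(\langle h,z\rangle-\frac{\|h\|^2}L\Big)\le\frac1{2L}\int_0^1\big(2\langle h,Lz\rangle-\|h\|^2\big)\le\frac{\psi(Lz)}{2L}.$$

The same argument applies to $-G$, which proves the first claim. For any $y$, smoothness, the first claim and Lemma 1 give

$$\langle\nabla G(z),y\rangle-\frac L2\|y\|^2\le G(z+y)-G(z)\le\frac3{2L}\psi(Lz)+L\|y\|^2.$$

Taking $y=\nabla G(z)/(3L)$ proves the second. ∎

**Lemma 3.** With $\Psi(\tau)=\mathbb E\psi(\tau Z)$, we have $\Phi(\tau)\le2\Psi(\tau)+8B\tau^2$.

*Proof.* By convexity, the maximum defining $\varphi$ is attained at one of the $2^B$ projections in $\mathcal B$. For a projection, $PZ=\mathbb E[Z\mid PZ]$, so Jensen's inequality gives $\mathbb E\psi(\tau PZ)\le\Psi(\tau)$. By Lemma 1, $\sqrt{\psi(\tau PZ)}$ is $\tau$-Lipschitz in $Z$. Gaussian concentration and a union bound yield
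$$\Pr\big(\sqrt{\varphi(\tau Z)}>\sqrt{\Psi(\tau)}+\tau x\big)\le2^Be^{-x^2/2}.$$
Integrating, the excess over $\sqrt{\Psi(\tau)}$ has second moment at most $(2B\log2+2)\tau^2\le4B\tau^2$. ∎

### A.2 Basic notation

Until the end of the proof of Theorem 1, constants hidden in $\lesssim$ do not depend on $a$. Let $\mathcal F_t$ be the history through round $t$, and write $\overline{Y_t}=\frac1T\sum_{t=0}^{T-1}\mathbb EY_t$. Put

$$g^t=\nabla f(\theta^t),\qquad u^t=P_tm^{t+1}+\lambda\theta^t,\qquad\mu_t=\varphi(m^{t+1}/\kappa)+\varphi(\lambda\theta^t).$$

For $t<0$, set $\theta^t=\theta^0$ and $\mu_t=0$. By Lemma 1, $\varphi(u^t/\kappa)\le2\mu_t$. Define

$$\mathcal A=\kappa^{-2}\,\overline{\|g^t\|^2},\qquad\mathcal N=\overline{\varphi(m^{t+1}-g^t)+\varphi(\lambda\theta^t)},\qquad\mathcal U=\overline{\mu_t}\le2\mathcal A+2\mathcal N.$$

**Local weights.** Write $\frac1K\sum_{k'\le k}\hat m_i^{t,k'}=\sum_j\omega_j^{(k)}\tilde g_i^{t,j}$ and $\omega_j=\omega_j^{(K)}$. Then $0\le\omega_j^{(k)}\le\omega_j$ and $\sum_j\omega_j^{(k)}=k/K$. Since $(1-\beta_1)\beta_1^k/(1-\beta_1^k)\le1/k$,

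$$\frac{(1-\beta_1)\beta_1^{k-j}}{1-\beta_1^k}\le(1-\beta_1)\beta_1^{k-j}+\frac1k.$$

Hence $K\omega_j\le1+\sum_{k=j}^K1/k$. Also $\sum_j(\sum_{k=j}^K1/k)^2=\sum_{k,k'}1/\max(k,k')\le2K$. It follows that

$$\sum_j\omega_j^2\le6/K. \tag{5}$$

**Three parts.** Let $X_i^{t,k}$ be the clipped mini-batch average minus its conditional mean. Define $r_i^{t,k}$ by

$$\tilde g_i^{t,k}=\nabla f_i(\theta^t)+r_i^{t,k}+(X_i^{t,k}+\nu Z_i^{t,k}).$$

We call these the *gradient*, *remainder* and *noise* parts. By Assumption 2 and Lemma 2,

$$\|r_i^{t,k}\|^2\le2b_C^2+18\,\varphi\big(L(\theta_i^{t,k-1}-\theta^t)\big). \tag{6}$$

The vectors $y_i^t$, $c_i^t$ and $m^t$ are linear combinations of privatized gradients. Their coefficients are scalars determined by the schedule $(\mathcal S_t)$, so they split into the same three parts.

**Messages.** Index the vectors $y_i^t$, including the warm-up, by $e=(i,t)$. There are $N+ST\le2ST$ of them. Put

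$$\varrho_e=\sum_k\omega_k\|r_i^{t,k}\|^2,\qquad\mathcal R=\frac1{ST}\,\mathbb E\sum_e\varrho_e.$$

The remainder part of $y_e$ has squared norm at most $\varrho_e$. Let $T_e$ be the number of rounds until client $i$ is next selected, extending the schedule past $T$ if needed. It is geometric with mean $N/S$ and independent of $\mathcal F_t$.

Finally, set $x_0=\gamma/(SK)$ and $V_0=x_0\sigma_l^2+\Phi(\nu\sqrt{x_0})$. All these averages are finite, because gradients grow at most linearly and the noise has finite variance.

### A.3 Proof of Theorem 1

**Lemma 4 (Noise).** Let $Y$ be a linear combination of noise parts whose scalar coefficients depend only on the schedule and have sum of squares at most $x$. Then
$$\mathbb E[\varphi(Y)\mid\text{schedule}]\le2(1+x/x_0)V_0.$$

*Proof.* Given the schedule, the $X$'s are martingale differences and the $Z$'s are independent Gaussians. Lemma 1 bounds the expectation by $2x\sigma_l^2+2\Phi(\nu\sqrt x)$. It also gives $\Phi(\nu\sqrt x)\le\max(1,x/x_0)\Phi(\nu\sqrt{x_0})$. ∎

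**Lemma 5 (Delays).** Let $p\in(0,1]$. Let $\ell(t)\le t$ be random indices with $\Pr(\ell(t)\le l\mid\mathcal F_l)\le(1-p)^{t-1-l}$ for $0\le l<t$. Then for $F\in\{f,f_1,\dots,f_N\}$,

$$\overline{\|\nabla F(\theta^t)-\nabla F(\theta^{\ell(t)})\|^2}\lesssim\Big(\frac{a\gamma}p+\frac{a^2\gamma^2}{p^2}\Big)\mathcal U.$$

*Proof.* We have $L(\theta^{\ell(t)}-\theta^t)=\sum_{l=0}^{t-1}\mathbf 1\{\ell(t)\le l\}\,a\gamma u^l/\kappa$. The weights $\pi_l=\frac p2(1-\frac p2)^{t-1-l}$ sum to at most one. Lemma 2, Jensen's inequality with these weights, and scaling give

$$\|\nabla F(\theta^t)-\nabla F(\theta^{\ell(t)})\|^2\le18\sum_{l=0}^{t-1}\mathbf 1\{\ell(t)\le l\}\Big(a\gamma+\frac{a^2\gamma^2}{\pi_l}\Big)\mu_l.$$

Take expectations, using that $\mu_l$ is $\mathcal F_l$-measurable. Then sum over $t$, using $(1-p)/(1-p/2)\le1-p/2$. ∎

Let $\ell_i(t)\ge-1$ be the last round before $t$ in which client $i$ sent a message. Put

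$$q_i^t=\nabla f_i(\theta^t)-\nabla f_i(\theta^{\ell_i(t)}),\qquad\bar q^t=\frac1N\sum_iq_i^t,\qquad\mathcal E=\frac1N\sum_i\overline{\|q_i^t\|^2}.$$

Lemma 5 applies with $p=S/N$. Since $\gamma\le S/N^{2/3}$,

$$\frac\gamma S\,\mathcal E\lesssim\Big(\frac{a\gamma^2N}{S^2}+\frac{a^2\gamma^3N^2}{S^3}\Big)\mathcal U\lesssim a\,\mathcal U. \tag{7}$$

**Lemma 6 (Client drift).** $\mathcal R\lesssim b_C^2+V_0+a(\mathcal A+\mathcal U+\mathcal R)$.

*Proof.* Warm-up messages have $\varrho_e\le b_C^2$. For the others, put $\iota=L\eta_l\gamma$, so that $\iota^2\le\min\{a^2/\kappa^2,\gamma/S\}$. The local rule gives

$$L(\theta^t-\theta_i^{t,k})=L\eta_l\frac kK\big((1-\gamma)P_tm^t+\lambda\theta^t\big)+P_t\,\iota\sum_j\omega_j^{(k)}(\tilde g_i^{t,j}-c_i^t+c^t).$$

Since $L\eta_l\le a/\kappa$, the value of $\varphi$ on the first term is at most $2a(\mu_{t-1}+\mu_t)$.

In the second term, we drop $P_t$ by Lemma 1 and bound $\varphi$ on each of the three parts. We average over $t$ and $i\in\mathcal S_t$. For $\mathcal F_{t-1}$-measurable quantities, the expected average over $\mathcal S_t$ equals that over all clients.

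- The gradient part is $\iota\frac kK(g^t+q_i^t-\bar q^t)$. By (7), it contributes $O(a\mathcal A+a\mathcal U)$.
- The remainder part has squared norm at most $3\iota^2\big(\varrho_{(i,t)}+\varrho_{(i,\ell_i(t))}+\frac1N\sum_{i'}\varrho_{(i',\ell_{i'}(t))}\big)$. Each of the last two terms averages to at most $\frac1{TN}\mathbb E\sum_eT_e\varrho_e=\mathcal R$. So this part contributes $O(a\mathcal R)$.
- By (5), the squared coefficients of the noise part sum to at most $12\iota^2/K\le12x_0$. By Lemma 4, it contributes $O(V_0)$.

These bounds are uniform in $k$. Inserting them in (6) proves the lemma. ∎

**Lemma 7 (Momentum error).** $\mathcal N\lesssim L\Delta/(\gamma T)+V_0+\mathcal R+a\,\mathcal U$.

*Proof.* Write $c^t+\frac1S\sum_{i\in\mathcal S_t}(y_i^t-c_i^t)=\sum_eb_{t,e}y_e$. Then $\sum_e|b_{t,e}|\le3$. A message has weight at most $1/S$ when sent, weight $1/N$ for $T_e$ rounds, and weight $-1/S$ when replaced. Thus
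$$\sum_t|b_{t,e}|\le n_e:=2/S+T_e/N.$$
Given the history through the round of $e$, the variable $n_e$ has mean $3/S$ and second moment at most $10/S^2$.

Now $m^{t+1}=\sum_eA_{t,e}y_e$ with $A_{t,e}=\sum_{j=0}^t\gamma(1-\gamma)^jb_{t-j,e}$. Young's convolution inequality gives

$$\sum_e|A_{t,e}|\le3,\qquad\sum_t|A_{t,e}|\le n_e,\qquad\sum_tA_{t,e}^2\le\gamma n_e^2.$$

*Noise part.* By (5), the expected time average of its squared coefficients is at most $\frac6K\cdot2S\cdot\frac{10\gamma}{S^2}=120x_0$. By Lemma 4, it contributes $O(V_0)$.

*Remainder part.* Its squared norm is at most $3\sum_e|A_{t,e}|\varrho_e$, which averages to at most $9\mathcal R$.

*Gradient part.* Put $\zeta^t=\frac1S\sum_{i\in\mathcal S_t}q_i^t-\bar q^t$. The gradient part of $m^{t+1}$, minus $g^t$, equals

$$\sum_{j\ge0}\gamma(1-\gamma)^j(g^{t-j}-g^t)+\sum_{j=0}^t\gamma(1-\gamma)^j\zeta^{t-j}-(1-\gamma)^{t+1}g^0.$$

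For the first sum, use Jensen's inequality and Lemma 5 with an independent geometric delay and $p=\gamma$. Its average squared norm is $O(a\,\mathcal U)$.

The $\zeta^t$ are martingale differences with conditional variance at most $\frac1{SN}\sum_i\|q_i^t\|^2$. So the second sum contributes at most $\gamma\mathcal E/S\lesssim a\,\mathcal U$. The last term contributes at most $2L\Delta/(\gamma T)$, because $\|g^0\|^2\le2L\Delta$.

*Weight decay.* We have $\lambda\theta^t=\lambda\theta^0-(\lambda\eta\kappa T)\frac1T\sum_{l=0}^{t-1}u^l/\kappa$ and $\lambda\eta\kappa T\le a$. By convexity, $\mathbb E\varphi(\lambda\theta^t)\le2L\Delta/(\gamma T)+4a\,\mathcal U$.

Combining these bounds by Lemma 1 proves the claim. ∎

*Proof of Theorem 1.* Since $f$ is smooth and bounded below, $\inf\|\nabla f\|=0$. Hence $-g^t/\kappa\in\mathcal D$, and for every $z$,

$$-\langle g^t,z\rangle\le\frac{\|g^t\|^2}{2\kappa}+\frac\kappa2\psi(z).$$

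Write $u^t=P_tg^t+z$ with $z=P_t(m^{t+1}-g^t)+\lambda\theta^t$. Lemma 1 gives $\psi(L\eta u^t)\le2L^2\eta^2\|g^t\|^2+2L\eta\,\psi(z)$. Since $P_t\succeq I/\kappa$ and $L\eta\le1/(4\kappa)$, Lemma 2 yields

$$f(\theta^{t+1})\le f(\theta^t)-\frac\eta{4\kappa}\|g^t\|^2+\frac{3\kappa\eta}2\psi(z).$$

Also $\psi(z)\le2\varphi(m^{t+1}-g^t)+2\varphi(\lambda\theta^t)$. Summing over $t$,

$$\mathcal A\le\frac{4L\Delta}{a\gamma T}+12\mathcal N. \tag{8}$$

Let $\Xi=L\Delta/(\gamma T)+V_0+b_C^2$. By (8) and $\mathcal U\le2\mathcal A+2\mathcal N$, we have $a(\mathcal A+\mathcal U)\lesssim\Xi+a\mathcal N$. Lemmas 6 and 7 then give
$$\mathcal R+\mathcal N\lesssim\Xi+a(\mathcal R+\mathcal N).$$
Fix $a$ small enough to absorb the last term. Then $\mathcal N\lesssim\Xi$, and (8) gives $\mathcal A\lesssim\Xi$. ∎

### A.4 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Apply Theorem 1 with

$$\gamma=\min\Big\{1,\ \frac S{N^{2/3}},\ \sqrt{\frac{L\Delta SK}{T(\sigma_l^2+D\nu^2)}},\ \Big(\frac{L\Delta\sqrt{SK}}{TW\nu}\Big)^{2/3}\Big\}.$$

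Each noise term is then at most $L\Delta/(\gamma T)$, which is at most the right side of (3).

The first row of the table is $\varphi(z)\le\|z\|^2$. The next three follow from Lemma 3 and, respectively,

$$\psi(z)\le2\sup_{g,g'\in\mathcal G}\langle g-g',z\rangle,\qquad\psi(z)\le\|\mathrm{Proj}\,z\|^2,\qquad\psi(z)\le2m\|z\|_{\rm op}^2,$$

where $\mathbb E\|Z\|_{\rm op}^2\lesssim n$. The last two follow from $\varphi(z)\le2m\|z\|_\infty^2$ and $\varphi(z)\le4G_1\|z\|_\infty$, where $\mathbb E\|Z\|_\infty^2\lesssim\log2d$. ∎

We use the following facts from [23].

- Adding $\nu Z$ to a query of sensitivity $\varsigma$ is $\varsigma^2/(2\nu^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- A $\rho$-zCDP mechanism is $j^2\rho$-zCDP for changes of $j$ records.

*Proof of Theorem 2.* Each release of the affected client has sensitivity $2C/R$, so it is $2/\sigma^2$-zCDP. The schedule is independent of the data. By Chernoff's bound, the client is selected at most $2TS/N$ times, except with probability $e^{-TS/(3N)}\le\delta/2$. There is no exception when $S=N$.

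For each such schedule, the client makes at most $3M/N$ releases, including the warm-up. These compose to $\rho$-zCDP. Converting with failure probability $\delta/2$ proves privacy. For utility, substitute $\sigma_l=0$ and $\nu^2/M=6C^2/(NR^2\rho)$ in (3). ∎

### A.5 Proof of Theorem 3

Symbols introduced below are local to this subsection.

**Step 1: A chain with few active links.** A *link* is a variable $x=(u,w)\in\mathbb R^2$. It is *cold* if $|x|<1$. Fix smooth radial functions $\chi_1,\chi_2,\beta:\mathbb R^2\to[0,1]$ such that

- $\chi_1=0$ for $|x|\le2$, and $\chi_1=1$ for $|x|\ge2.5$;
- $\chi_2=0$ for $|x|\le3.5$, and $\chi_2=1$ for $|x|\ge4$;
- $\beta=1$ for $2\le|x|\le4$, and $\beta=0$ for $|x|\le1$ or $|x|\ge5$.

Put $A=1+\sup\|\nabla\chi_1\|+\sup\|\nabla\chi_2\|$ and $c(u,w)=A\int_0^u\beta(t,w)\,dt$. The function $c$ vanishes on cold links, satisfies $|c|\le5A$, and has bounded first and second derivatives.

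Fix an integer $r\ge1$, and let $q=2^r$ and $H_\ell=(12Aq)^\ell$. Let $h_0(x)=\tanh u$, a function of one link of *level* $0$.

For $\ell\ge1$, the ordered arguments of $h_\ell$ are $(X_1,x_1,\dots,X_q,x_q)$. Each $X_j$ is an argument list of $h_{\ell-1}$, whose last link we call $e_j$. Each $x_j=(u_j,w_j)$ is a new link of level $\ell$. Define

$$h_\ell=\sum_{j=1}^q\pi_jh_{\ell-1}(X_j)+H_{\ell-1}\sum_{j=1}^q\big[\chi_2(e_j)\tanh u_j+c(e_j)+c(x_j)\big],$$

$$\pi_j=(1-\chi_1(x_j))\prod_{i<j}\chi_2(x_i).$$

The number $n$ of links of $h_r$ satisfies $\max(4,q^r)\le n\le(2q)^r$. Write $H(a)=H_\ell$ if link $a$ has level $\ell$.

**Lemma 8.** The function $h=h_r$ has the following properties.

1. $|h|\le H_r$.
2. Near any point, $h$ depends on at most $3qr$ links.
3. Every first or second partial derivative involving link $a$ is $O(H(a))$.
4. If the last link has norm below $4$, then some link $a$ of norm below $4$ has $\partial h/\partial u_a\gtrsim H(a)/q$.
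5. If links $a,\dots,n$ are cold, then replacing links $a+1,\dots,n$ by other cold values does not change $h$.

*Proof.* (1) and (2). At a given point, let $j$ be the first index with $|x_j|<3$. Every other $\pi_{j'}$ vanishes nearby, and if there is no such $j$, all of them do. By induction,
$$|h_\ell|\le H_{\ell-1}(1+q(1+10A))\le H_\ell.$$
Locally, $h_\ell$ depends on one copy of $h_{\ell-1}$ and on the $2q$ links $e_j,x_j$. This gives (2).

(3). Unroll the recursion near the point. This gives at most one term for each level $\ell$, of size at most $H_\ell$. That term is a product of cutoffs of distinct links of level above $\ell$, multiplied by the second sum in $h_\ell$ (or by $h_0$ when $\ell=0$).

A link of level $m$ occurs in $O(1)$ summands at levels $m$ and $m+1$, with coefficients at most $H_m$. Otherwise it occurs only in one cutoff factor of each term of level below $m$. Its derivatives are therefore $O(H_m+\sum_{\ell<m}H_\ell)=O(H_m)$.

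(4). The derivatives of the cutoffs are at most $A-1$ and vanish unless $\beta=1$. Also $\partial_uc=A\beta$. Hence

$$\frac{\partial h_\ell}{\partial u_j}\ge H_{\ell-1}\big[\beta(x_j)+\chi_2(e_j)\operatorname{sech}^2u_j\big],\qquad\frac{\partial h_\ell}{\partial u_a}\ge\pi_j\frac{\partial h_{\ell-1}(X_j)}{\partial u_a}\quad(a\in X_j).$$

Let $j$ be the first index with $|x_j|<4$. If $|x_j|\ge2$ or $|e_j|\ge4$, the first inequality shows that $x_j$ is the required link. Otherwise $\pi_j=1$ and $|e_j|<4$, so we recurse into $X_j$ without loss. At level $0$, the derivative is at least $\operatorname{sech}^24$.

(5). Let link $a$ belong to $(X_j,x_j)$. Then $x_j$ is cold, so all later products $\pi_{j'}$ and all later brackets vanish. This settles the case where $a$ is $x_j$. If $a\in X_j$, the $j$th bracket also vanishes, and $\pi_j$ does not depend on the cold value of $x_j$. Now apply induction to $X_j$. ∎

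**Step 2: Hiding the links.** Write $\theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^k)^n$. Draw independent uniform phases $V_{a,j}\in[0,2\pi)$. With $\Gamma=C_1q$ for a large constant $C_1\ge32$, put

$$y_{a,j}=\frac{\sqrt k\,\theta_{a,j}}{H(a)}-V_{a,j},\qquad u_a=\frac\Gamma k\sum_{j=1}^k\cos y_{a,j},\qquad w_a=\frac8k\sum_{j=1}^k\cos2y_{a,j}.$$

Let $F_V(\theta)$ be $h$ evaluated at these links. Direct differentiation gives

$$\|\nabla u_a\|=\frac\Gamma{H(a)}\Big(\frac1k\sum_j\sin^2y_{a,j}\Big)^{1/2},\qquad\|\nabla w_a\|\le\frac{16}{H(a)},\qquad\|\nabla^2u_a\|,\|\nabla^2w_a\|\le\frac\Gamma{H(a)^2}.$$

If $|w_a|<4$, then $\frac1k\sum_j\sin^2y_{a,j}>\frac14$. So for the link of Lemma 8(4), the gradient through $u_a$ has norm $\gtrsim C_1$, while the gradient through $w_a$ has norm $O(1)$. For large $C_1$,

$$\|\nabla F_V(\theta)\|\ge1\quad\text{whenever link $n$ is cold}. \tag{9}$$

By Lemma 8(2) and 8(3), the gradient and Hessian of $F_V$ are supported on at most $3qr$ of the groups $\theta_a$. Each gradient block has norm $O(q)$, and each Hessian block has norm $O(q^2)$. Thus $\Lambda_1=C_2q^4$, for a large constant $C_2$, bounds $\|\nabla F_V\|$, $\|\nabla^2F_V\|$ and the number of active groups.

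**Step 3: Scaling.** Put

$$f_V(\theta)=\frac{\Lambda_1\alpha^2}LF_V\Big(\frac{L\theta}{\Lambda_1\alpha}\Big),$$

and let $r$ be the largest integer with $2H_r\Lambda_1\le J$. Then $f_V$ is $L$-smooth, its oscillation is at most $\Delta$, and its gradients are $\alpha$ times those of $F_V$. By maximality of $r$,
$$2^{r^2}\le n\le J\le2^{r^2+O(r)}.$$
Hence $\Gamma$, $\Lambda_1$ and $J/n$ are all $\exp(O(\sqrt{\log J}))$.

Take $k=\lfloor D/(C_3\Lambda_1^3)\rfloor$ for a large constant $C_3$. Then $nk\le d$, and we let $f_V$ ignore any remaining coordinates. For large $C_0$, the hypothesis on $D$ gives

$$k\ge8\Gamma^2\log\big(16n^2(Q+1)\big). \tag{10}$$

Every client will have objective $f_V$. So each element of $\mathcal D$ has norm at most $2\Lambda_1\alpha$ and is supported on at most $2\Lambda_1$ groups. With $Y=\sqrt{2\Lambda_1}\max_a\|z_a\|$, this gives $\varphi(z)\le\min\{Y^2,4\Lambda_1\alpha Y\}$. Since $\mathbb E\max_a\|Z_a\|^2\lesssim k+\log n\lesssim k$, bound (4) follows for large $C_3$.

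We now choose the records.

- In case (a), every record has loss $f_V$.
- In case (b), each client has $j_0=\lceil\Lambda_1\alpha R/C\rceil$ records with loss $(R/j_0)f_V$, and its other losses are zero. The hypotheses give $j_0\le R$ and $j_0\le2\Lambda_1\alpha R/C$.

In both cases, per-sample gradients have norm at most $C$.

**Step 4: No link can be skipped.** Count $\hat\theta$ as query $Q+1$. A point *hits* link $a$ if that link is not cold there. For a fixed point, Hoeffding's inequality bounds the probability of this event over $V_a$ by $p_0=4e^{-k/(4\Gamma^2)}$. By (10),

$$n^2(Q+1)p_0\le\tfrac14e^{-k/(8\Gamma^2)}. \tag{11}$$

Fix $a$, and let $f^{(a)}$ be $f_V$ with all links after $a$ frozen at $(0,0)$. By Lemma 8(5), the two functions agree near any point where links $a,\dots,n$ are cold. Run the protocol on both with the same randomness. The queries coincide up to and including the first one that hits a link of index at least $a$.

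The queries of the run on $f^{(a)}$ are independent of $V_{a+1},\dots,V_n$. So that first query hits a link after $a$ with probability at most $n(Q+1)p_0$. Take a union bound over $a$. Except with probability $1/4$, if link $n$ is hit, then every link is hit.

**Step 5: Hitting every link requires information.** Let $\Pi$ be the transcript, and let $E$ be the event that every link is hit by some query. Suppose that $\Pr(\|\nabla f_V(\hat\theta)\|<\alpha)>1/2$, with $V$ random. By (9) and Step 4, $\Pr(E)\ge1/4$.

Under the product of the laws of $V$ and $\Pi$, the event $E$ has probability at most $((Q+1)p_0)^n\le e^{-nk/(8\Gamma^2)}$, by (11). Data processing for the Kullback–Leibler divergence, together with (10), gives

$$I(V;\Pi)\ge\frac14\cdot\frac{nk}{8\Gamma^2}-\log2\ge\frac{nk}{64\Gamma^2}\ge JD\,e^{-O(\sqrt{\log J})}. \tag{12}$$

**Step 6: The transcript carries less information.** Let $P_V$ be the law of $\Pi$ given $V$, and let $P_0$ be its law when all losses are zero. Then $I(V;\Pi)\le\mathbb E_V\mathrm{KL}(P_V\|P_0)$.

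In case (a), the chain rule gives $\mathrm{KL}(P_V\|P_0)\le Q\Lambda_1^2\alpha^2/(2\nu^2)$.

In case (b), the law of a message given the preceding transcript depends only on its sender's data. Group the terms of the chain rule by sender. The terms of client $i$ sum to $\mathrm{KL}(P_V\|P_V^{-i})$, where $P_V^{-i}$ is the law with only that client's losses set to zero. Group privacy bounds this by $j_0^2\rho$. Hence
$$\mathrm{KL}(P_V\|P_0)\le4\Lambda_1^2\alpha^2NR^2\rho/C^2.$$

In either case, the hypothesis gives $I(V;\Pi)\le4\Lambda_1^2JD/\Lambda$. This contradicts (12) for large $C_0$. Therefore $\Pr(\|\nabla f_V(\hat\theta)\|\ge\alpha)\ge1/2$ on average over $V$, and hence for some fixed $V$. ∎
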